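\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ihat}{\hat I}
\newcommand{\eps}{\varepsilon}

\title{Sharp Sample Complexity and Support Consistency of\\
Multiple Kernel Learning below the Learning Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples multiple kernel learning (MKL) needs to identify $d$ active kernels among $M$ when each kernel has a large dimension $D$. Existing guarantees require at least $dD$ samples, enough to estimate the target. We show that estimation is unnecessary. For independent Gaussian features and non-negligible noise, we give an explicit sample size at which block-$\ell_1$ MKL recovers the support. Whatever the strengths of the components, no method succeeds with less than half as many samples. For components of comparable strength the two bounds coincide, including the constant. They are of order $d\sqrt{D\log M}$, a size at which no estimator predicts better than the zero function. When $\log d=o(\log M)$, our sample size is the exact threshold of the whole elastic-net family, so the block-$\ell_2$ term cannot lower it. We also treat general, possibly overlapping kernels with a weak Gaussian process signal. There MKL consistently estimates the true kernel weights under a new irrepresentable condition, which is necessary for support consistency up to its boundary case.
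\end{abstract}

\section{Introduction}

\emph{Multiple kernel learning} (MKL) fits a function and a combination of base kernels in one convex program \citep{Lanckriet}. It is used both to predict and to find out which kernels matter. The second use is justified by \emph{support consistency}: the selected kernels should be exactly the active ones, with probability tending to one.

\citet{Bach} gave conditions for the support consistency of block-$\ell_1$ MKL. \citet{STS} extended them to elastic-net MKL and argued that the added block-$\ell_2$ term makes them milder. Both papers keep the kernels fixed and obtain the support together with a consistent estimate of the target. Results in growing dimension also work where estimation is possible \citep{HHW,Lounici}. For $d$ active kernels of dimension $D$ among $M$ candidates, the usual sample size is of order $d(D+\log M)$ \citep{HuangZhang}. Sharp selection thresholds are known for the lasso and for multi-task regression \citep{Wainwright,Obozinski}, again with more observations than nonzero coefficients.

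However, kernels are often so rich that $n\ll dD$. There is reason to think that selection remains possible. In Gaussian sequence models it requires only the signal strength needed for testing \citep{Kolar,Butucea}. \citet{Wahl} reached testing rates under random design, but by exhaustive search and under an isometry condition that forces $n\ge dD$. Moment estimators can measure explained variance, and can recover a support shared by many tasks, from fewer observations than coefficients \citep{KongValiant,Ramesh}. These results do not say whether MKL itself works when $n\ll dD$, how far it is from the best selector, or whether the elastic net helps.

In this paper we answer these questions by three results.
\begin{itemize}
\item For independent Gaussian features, block-$\ell_1$ MKL recovers the support at an explicit sample size. Its tuning depends only on $D$ and $M$. For every profile of component strengths allowed by our noise assumption, this size is at most twice the information-theoretic limit. If all components have equal strength and the signal-to-noise ratio $\mathrm{SNR}$ is bounded, MKL attains the limit, which is
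\[
n\sim 2\,(1+\mathrm{SNR}^{-1})\,d\sqrt D\,\big(\sqrt{\log M}+\sqrt{\log d}\big).
\]
\item We prove a converse for elastic-net MKL, which matches our sample size when $\log d=o(\log M)$. In that case the block-$\ell_2$ term gains nothing. The factor two cannot be improved.
\item For general Gram matrices of large stable rank and a weak Gaussian process truth, we characterize support consistency by an irrepresentable condition on the alignments between kernels. The function spaces may overlap. For nearly orthogonal kernels, MKL again attains the optimal constant.
\end{itemize}
Thus the kernels selected by MKL can be exactly right when its predictions are useless.

\section{Preliminaries}

In this section we define the estimator and state the model of Section~\ref{sec:sample}.

\subsection{Formulation}

We observe $y_i=\sum_{m=1}^Mf^*_m(x_i)+\epsilon_i$, $i=1,\dots,n$, with independent $\calN(0,\sigma^2)$ noise. The kernel $k_m$ has reproducing kernel Hilbert space (RKHS) $\calH_m$ and Gram matrix $K_m$. Let $I_0=\{m: f_m^*\ne0\}$, $J_0=I_0^c$ and $d=|I_0|$. Write $r\in\R^n$ for the residual vector, $r_i=y_i-\sum_mf_m(x_i)$, and $\|\cdot\|$ for the Euclidean norm. We use the square-root form \citep{Bunea} of elastic-net MKL:
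\begin{equation}\label{eq:mkl}
\hat f\in\mathop{\arg\min}_{f_m\in\calH_m}\ \|r\|+\sum_{m=1}^M\Big(\alpha_m\|f_m\|_{\calH_m}+\frac{\mu_m}2\|f_m\|_{\calH_m}^2\Big).
\end{equation}
Block-$\ell_1$ MKL is the case $\mu_m=0$. This form only reparametrizes the usual path. If $\alpha_m=\alpha$ and $\mu_m=\mu$, a function with $r\neq0$ solves \eqref{eq:mkl} exactly when it solves the problem of \citet{STS} with $\lambda_1=2\alpha\|r\|/n$ and $\lambda_2=\mu\|r\|/n$.

Let $\Ihat=\{m:\hat f_m\ne0\}$. The event $\Ihat=I_0$ means that this holds for every minimizer.

\subsection{Notations and Assumptions}

We consider sequences of problems with $M\to\infty$ and $d\le M/2$, and put $L=\log M$. All quantities may vary along the sequence except $\eps\in(0,1)$ and constants such as $C$. We write w.h.p.\ for ``with probability tending to one''.

\begin{Assumption}{\bf (Gaussian Features)}
{\rm (A1)} The input consists of $M$ independent blocks $x^{(m)}\sim\calN(0,\Id_D)$, independent of the noise. The kernels are $k_m(x,x')=\langle x^{(m)},x'^{(m)}\rangle$, and $f_m^*(x)=\langle\beta_m,x^{(m)}\rangle$.
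\end{Assumption}

Let $a_1\le\dots\le a_d$ be the nonzero norms $\|\beta_m\|$. Define
\begin{gather}
s_*=\max_{1\le k\le d}\frac{2\sqrt D(\sqrt L+\sqrt{\log k})}{a_k^2},\qquad s_1=\frac{2\sqrt{DL}}{a_1^2},\label{eq:sstar}\\
N_1(s)=\sigma^2s+2D\sum_{j=1}^d\Big(1-\frac1{\sqrt{1+sa_j^2/D}}\Big),\notag\\
N_0(s)=\sigma^2s+D\sum_{j=1}^d\Big(1-\frac1{1+sa_j^2/D}\Big).\notag
\end{gather}
Both functions are increasing and concave and vanish at zero. Also $s_1\le s_*\le2s_1$. Since $1-c^2\le2(1-c)\le2(1-c^2)$ for $c\in[0,1]$,
\begin{equation}\label{eq:two}
N_0\le N_1\le2N_0 .
\end{equation}

\begin{Assumption}{\bf (Dimension Assumption)}
{\rm (A2)} $L=o(D)$ and $DL=o(\sigma^2s_*)$.
\end{Assumption}
\begin{Assumption}{\bf (Noise Assumption)}
{\rm (A3)} $N_0(s_*)\le C_0\sigma^2s_*$ for a constant $C_0$.
\end{Assumption}

Assumption (A2) says that $D$ is large compared with $\log M$, and that $D\log M$ is small compared with the critical sample size. Assumption (A3) is equivalent to $\sum_j\min\{a_j^2,D/s_*\}=O(\sigma^2)$. It holds whenever $\mathrm{SNR}=\sum_ja_j^2/\sigma^2$ is bounded, and it also permits arbitrarily strong components.

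\begin{table}[t]
\centering
\caption{Main quantities of Section~\ref{sec:sample}.}
\begin{tabular}{|c|l|}\hline
$M,\ d,\ D$ & Numbers of candidate and active kernels; dimension of each RKHS.\\\hline
$a_k$ & Norm of the $k$-th weakest active component.\\\hline
$s_*$ & Precision needed to separate active from inactive kernels.\\\hline
$N_1(s)$ & Sample size at which block-$\ell_1$ MKL reaches precision $s$.\\\hline
$N_0(s)$ & Sample size below which no method reaches precision $s$.\\\hline
\end{tabular}
\end{table}

\section{Sample Complexity of MKL}\label{sec:sample}

We first treat general profiles $(a_j)$, and then the situation in which no component can be learned.

\subsection{General Situation}

\begin{Theorem}\label{th:upper}
Assume {\rm (A1--A3)}. Set $\mu_m=0$ and $\alpha_m=\alpha$, where
\[
\alpha^2=D+2\sqrt D(\sqrt L+1)+2(\sqrt L+1)^2 .
\]
If $n\ge(1+\eps)N_1(s_*)$, then $\Ihat=I_0$ w.h.p.
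\end{Theorem}

An inactive kernel has score $(r^\top K_mr)^{1/2}/\|r\|$ close to $\sqrt D$. The penalty therefore exceeds the noise level only by a factor $1+o(1)$. With fixed kernels, by contrast, \citet[Theorem 5]{STS} find that this ratio must diverge.

For the lower bound, let $P_0$ be the following law. Distinct indices $m_1,\dots,m_d$ are drawn uniformly, and $\beta_{m_j}\sim\calN(0,a_j^2\Id_D/D)$ independently. Let $P_j$ be the same law with the $j$-th component removed.

\begin{Theorem}\label{th:lower}
Assume {\rm (A1--A3)} and $n\le(1-\eps)N_0(s_*)$. Then every selector $\tilde I$, even one that knows $(a_j)$ and $\sigma$, satisfies
$\max_{0\le j\le d}P_j(\tilde I\ne I_0)\ge\frac12-o(1)$.
\end{Theorem}

Theorem~\ref{th:upper} holds under each $P_j$. Indeed $\|\beta_{m_j}\|=(1+o(1))a_j$ uniformly w.h.p., and its proof applies to any upper bound on \eqref{eq:sstar} that satisfies (A2--A3). By \eqref{eq:two}, MKL is thus within a factor two of the best selector on each profile.

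\begin{Theorem}\label{th:converse}
Assume {\rm (A1--A3)} and $n\le(1-\eps)N_1(s_1)$. Let $\alpha_m=\alpha>0$ and $\mu_m=\mu\ge0$ be arbitrary functions of $y$. Then w.h.p.\ \eqref{eq:mkl} has no minimizer with support $I_0$ and nonzero residual.
\end{Theorem}

If $\log d=o(L)$, then $s_*\sim s_1$, and $N_1(s_*)$ is the exact threshold of the elastic-net family. The same holds if $a_2^2\ge2a_1^2$.

The formulas have a simple reading. Each block behaves as if it were observed in white noise of variance $1/s$, and $s_*$ is the precision at which $\chi^2$ tests separate the blocks. A weak component acts as noise and costs $sa_j^2$ samples. A strong component costs $2D$ samples in $N_1$ and $D$ in $N_0$, however large it is. Hence $N_1/N_0$ comes arbitrarily close to two when strong components dominate. The two summands are the large-block risks of block soft thresholding and of James--Stein shrinkage, which \citet{DJM} used to predict phase transitions for estimation.

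\subsection{Unlearnable Situation}

Suppose in addition that $a_d^2/a_1^2=o(\sqrt{D/L})$. Then $s_*a_j^2/D\to0$ uniformly, and
\begin{equation}\label{eq:sharp}
N_0(s_*)\sim N_1(s_*)\sim\Big(\sigma^2+\sum_ja_j^2\Big)s_* .
\end{equation}
By Theorems~\ref{th:upper} and~\ref{th:lower}, block-$\ell_1$ MKL attains the information-theoretic limit with its exact constant. Equal $a_j$ give the formula in the introduction. For equal $a_j$ and constant SNR, the assumptions reduce to $L\ll D\ll d^2/L$, and the threshold is a fraction $O(\sqrt{L/D})$ of the number of nonzero coefficients.

Nothing can be learned at this sample size. Let $X_m\in\R^{n\times D}$ be the design of block $m$. Under $P_0$, reveal the indices and let $\Sigma\succeq\sigma^2\Id$ be the covariance of $y$ given the design. The posterior mean of $\beta_{m_j}$ has expected squared norm
\[
(a_j^2/D)^2\,\E\tr(X_{m_j}^\top\Sigma^{-1}X_{m_j})\le a_j^2\cdot\frac{na_j^2}{D\sigma^2}=o(a_j^2)
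\]
when $n$ has the order \eqref{eq:sharp}. So every estimator has mean squared $L_2$ error at least $(1-o(1))\sum_ja_j^2$, which is the error of the zero function.

\section{Support Consistency for General Kernels}\label{sec:general}

In this section we drop (A1--A3). The Gram matrices are deterministic, and we assume no independence between kernels.

\begin{Assumption}{\bf (Gaussian Process Truth)}
{\rm (A4)} $\tr K_m=n$ and $K_m\ne\Id$ for all $m$. The components $f_j^*$, $j\in I_0$, are centered Gaussian processes with covariances $\theta_j^*k_j$, independent of each other and of the noise.
\end{Assumption}

Let $\pi_j=\theta^*_j/(\sigma^2+\sum_l\theta_l^*)$ be the share of variance due to kernel $j$. Define
\[
h_m=\|K_m-\Id\|_F,\quad A_m=\frac{K_m-\Id}{h_m},\quad \Gamma_{ml}=\tr(A_mA_l),\quad B_j=\pi_jh_j,
\]
with $B_m=0$ on $J_0$. Put $S=L+\sum_jB_j$ and $\varrho=\max_m\|A_m\|_{\op}$. Then $\varrho^{-2}$ is the smallest stable rank of the matrices $K_m-\Id$.

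\begin{Assumption}{\bf (Stable Rank Assumption)}
{\rm (A5)} $\varrho S^2\to0$.
\end{Assumption}

This assumption requires rich kernels and limits the total signal. We tune \eqref{eq:mkl} by two numbers $\ell>0$ and $\gamma\ge0$:
\[
\alpha_m=1+\frac{\ell h_m}{2n},\qquad \mu_m=\frac{\gamma h_m^2}{n\|y\|}.
\]
A minimizer with $r\ne0$ is a kernel ridge fit with a learned kernel $\sum_m\hat t_mK_m$. We normalize the weights $\hat t_m$ so that the ridge parameter is $1-\sum_m\hat t_m$.

\begin{Theorem}\label{th:irrep}
Assume {\rm (A4--A5)}. Suppose that the rows of $\Gamma_{I_0I_0}^{-1}$ and of $\Gamma_{J_0I_0}\Gamma_{I_0I_0}^{-1}$ have bounded $\ell_1$ norm, that $\sqrt L\ll\ell\ll\min_{j\in I_0}B_j$, and that $\gamma\max_jB_j=O(\ell)$. Let
\[
\kappa=\max_{m\in J_0}\Gamma_{mI_0}\Gamma_{I_0I_0}^{-1}\Big(\mathbf 1+\frac\gamma\ell B_{I_0}\Big).
\]
If $\limsup\kappa<1$, then $\Ihat=I_0$ w.h.p., and $\max_{j\in I_0}|2\hat t_j/\pi_j-1|\to0$ in probability. If $\liminf\kappa>1$, then w.h.p.\ every minimizer selects an inactive kernel.
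\end{Theorem}

The condition has the shape of the elastic-net condition of \citet{STS}. However, it is one-sided, and it involves alignments between kernels in place of covariance operators. Their theory needs an invertible correlation operator, which excludes intersecting RKHSs. Theorem~\ref{th:irrep} needs only linear independence of the active matrices $A_j$, in the quantitative form stated.

The proof shows that, to first order, MKL is a nonnegative elastic net for the kernel weights with Gram matrix $\Gamma$. Programs of that form were proposed as alternatives to MKL, namely alignment maximization \citep{Cortes} and the HSIC lasso \citep{Yamada}.

For nearly orthogonal kernels we obtain the exact constant. Let $B_{(1)}\le\dots\le B_{(d)}$ be the nonzero $B_j$.

\begin{Theorem}\label{th:sharp}
Assume {\rm (A4--A5)} and $S\max_{m\ne l}|\Gamma_{ml}|\to0$.
\begin{enumerate}
\item If $B_{(k)}\ge2(1+\eps)(\sqrt L+\sqrt{\log k})$ for all $k$, then $\gamma=0$ and $\ell=2\sqrt L+2$ give $\Ihat=I_0$ w.h.p.
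\item Suppose that $B_{(k)}\le2(1-\eps)(\sqrt L+\sqrt{\log k})$ for some $k$, and that $\sum_jB_j\le\min_mh_m$. Let $P_0$ assign the strengths to uniformly random distinct kernels, and let $P_j$ omit the $j$-th, with the total variance fixed at one. Then the conclusion of Theorem~\ref{th:lower} holds.
\end{enumerate}
\end{Theorem}

For example, take linear kernels of independent uniform points on the unit sphere of $\R^D$, with $M\le\sqrt n$ and $L=o(D)$. Chebyshev's inequality gives $h_m\sim n/\sqrt D$ uniformly and $\max_{m\ne l}|\Gamma_{ml}|=O_p(n^{-1/2})$. Standard singular value bounds \citep{Vershynin} give $\varrho=O_p(\min\{n,D\}^{-1/2})$. So the theorem applies if $S^4\ll\min\{n,D\}$. For fixed $d$ and $\pi_j$, MKL then needs of order $\sqrt{D\log M}$ samples, far fewer than the dimension of a single RKHS.

\section{Conclusions}

We obtained three results on kernel selection when the target cannot be estimated.
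\begin{enumerate}
\item[(i)] For Gaussian features, block-$\ell_1$ MKL is within a factor two of the optimal sample size, and it is exactly optimal in the unlearnable situation.
\item[(ii)] When $s_*\sim s_1$, the elastic net has the same threshold as block-$\ell_1$ MKL.
\item[(iii)] For general kernels and weak signals, support consistency is decided by the alignment matrix $\Gamma$.
\end{enumerate}
Section~\ref{sec:sample} allows strong signals but needs independent Gaussian features and excludes noiseless data. Section~\ref{sec:general} allows general kernels but needs weak signals. A theory for correlated kernels with strong signals remains open.

\appendix
\section{Proofs of Theorems \ref{th:upper} and \ref{th:converse}}

For $w\in\R^n$ put $k_m^w=\sum_iw_ik_m(x_i,\cdot)$ and $u_m(w)=(w^\top K_mw)^{1/2}$. A function $f$ solves \eqref{eq:mkl} if and only if there is a \emph{dual solution} $w$ with $\|w\|\le1$ and $r=\|r\|w$ such that, for each $m$,
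\begin{equation}\label{eq:kkt}
\begin{cases}
u_m(w)\le\alpha_m&\text{if }f_m=0,\\
f_m\in\R_+k_m^w\ \text{ and }\ u_m(w)=\alpha_m+\mu_m\|f_m\|_{\calH_m}&\text{if }f_m\ne0.
\end{cases}
\end{equation}
By convex duality, every dual solution pairs with every minimizer. Hence $w$ is unique if some minimizer has $r\ne0$, and $u_m(w)<\alpha_m$ forces $f_m=0$ in every minimizer. The same facts hold for the problem restricted to a subset of the kernels.

We use two known inequalities. For a standard Gaussian vector $g$ and a symmetric matrix $Q$,
\begin{equation}\label{eq:quad}
P\big(g^\top Qg-\tr Q>2\|Q\|_F\sqrt x+2\|Q\|_{\op}x\big)\le e^{-x}
\end{equation}
\citep{LM,BLM}. The second is Gordon's inequality \citep{Gordon}, in the form of \citet{TOH}. Let $G,g,h$ have independent standard Gaussian entries, let $\xi,w$ range over compact sets, and let $\Psi$ be continuous. Then
\begin{multline}\label{eq:gordon}
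P\Big(\min_\xi\max_w\,[w^\top G\xi+\Psi(\xi,w)]<c\Big)\\
\le2P\Big(\min_\xi\max_w\,[\|\xi\|g^\top w+\|w\|h^\top\xi+\Psi(\xi,w)]\le c\Big).
\end{multline}
Its use for sharp block-sparse thresholds goes back to \citet{Stojnic}.

Relabel so that $I_0=\{1,\dots,d\}$, and rotate each active block so that $\beta_j=(a_j,0,\dots,0)$. Write $X_j=(z_j,X_j')$, where $z_j$ is the first column, and split coefficient vectors as $b_j=(b_j^0,b_j')$. Let $\epsilon=\sigma z_0$ and $G=(z_0,X_1,\dots,X_d)$. The Gaussian vector $h$ is split accordingly into $h^0\in\R^{d+1}$ and $h_j'\in\R^{D-1}$. For a unit vector $w$ put
\[
\zeta_j=\langle z_j,w\rangle,\quad \omega_j=\|X_j'^\top w\|,\quad
V(w)=(\zeta_0,\dots,\zeta_d,\ \sqrt D-\omega_1,\dots,\sqrt D-\omega_d).
\]
Let $\tilde z_j=(\sigma z_j-a_jz_0)/(\sigma^2+a_j^2)^{1/2}$. The pair $(\tilde z_j,X_j')$ is standard Gaussian and independent of $y$ and all other blocks. Moreover
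\begin{equation}\label{eq:swap}
|\zeta_j-(a_j/\sigma)\zeta_0|\le(1+a_j/\sigma)\,|\langle\tilde z_j,w\rangle| .
\end{equation}
This will reduce the fate of each kernel to the single number $\zeta_0$.

\begin{Lemma}\label{lem:gordon}
Fix $q=(p,t)\in\R^{d+1}\times\R_+^d$ and $x>0$. With probability at least $1-2e^{-x}$,
\[
\max_{\|w\|=1}\langle V(w),q\rangle\le\|q\|\big(\sqrt n+2\sqrt x+2\sqrt{d/D}\big).
\]
\end{Lemma}
\begin{proof}
Let $\xi$ range over the vectors whose coefficients on $z_0,\dots,z_d$ are $p$ and whose remaining parts have norms $\|\xi_j'\|=t_j$. The left side equals $\sqrt D\sum_jt_j-\min_w\max_\xi(-w^\top G\xi)$. Apply \eqref{eq:gordon} with the roles of $w$ and $\xi$ exchanged. The comparison value is
\[
-\|q\|\|g\|+\langle h^0,p\rangle+\sum_jt_j\|h_j'\|.
\]
It is $\sqrt2\|q\|$-Lipschitz in $(g,h)$, with mean at least $-\|q\|\sqrt n+\sqrt{D-2}\sum_jt_j$. Gaussian concentration and $\sum_jt_j\le\sqrt d\|q\|$ give the claim.
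\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Define $s$ by $N_1(s)=n$. Concavity, \eqref{eq:sstar} and (A2--A3) give
\begin{equation}\label{eq:scales}
s\ge(1+\eps)s_*,\qquad \sigma^2s\ge\frac n{2C_0},\qquad n\gg DL,\qquad n\ge d\sqrt{DL}.
\end{equation}
Also $\alpha-\sqrt D\sim\sqrt L$. We study the problem restricted to $I_0$ through its value
\[
\Phi(\sigma',\alpha')=\min_b\Big\|\sigma'z_0+\sum_{j\le d}X_j(\beta_j-b_j)\Big\|+\alpha'\sum_{j\le d}\|b_j\|.
\]
Define $\varphi_j\in(0,\pi/2)$ by $\tan\varphi_j=a_j\sqrt{s/D}$, and put
\[
c_j=1-\cos\varphi_j,\quad p_j=\sqrt{D/s}\,\sin\varphi_j,\quad t_j=\sqrt{D/s}\,c_j,\quad
\Lambda=\sum_j\frac{t_j}{\cos\varphi_j}.
\]
Let $\tau=\sqrt{n/s}$ and $R=\sqrt n\,\tau-\sqrt D\sum_jt_j$. Since $n=\sigma^2s+2D\sum_jc_j$, direct calculation gives
\begin{gather*}
\sigma^2+\sum_j(p_j^2+t_j^2)=\tau^2,\qquad \sum_ja_j\sin\varphi_j=\Lambda+\sum_jt_j,\\
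R=\sigma^2\sqrt s+\sqrt D\sum_jt_j\ge\frac n{2\sqrt s}.
\end{gather*}

\noindent{\it (Step 1: upper bound on the value.)}
Fix $\sigma'\in[\sigma/2,\sigma]$ and let $\tau'^2=\tau^2-\sigma^2+\sigma'^2$. Consider $b$ with $b_j^0=a_j-p_j=c_ja_j$ and $\|b_j'\|\le t_j$. For these, $\sum_j\|b_j\|\le\Lambda$. By the minimax theorem, their smallest residual norm is
\[
\Big(\max_{\|w\|=1}\langle V(w),q\rangle-\sqrt D\sum_jt_j\Big)_+,\qquad q=(\sigma',p_1,\dots,p_d,t_1,\dots,t_d).
\]
Here $\|q\|=\tau'$ and $\sqrt n(\tau-\tau')\le R$. Lemma~\ref{lem:gordon} with $x=L$ gives, w.h.p.,
\begin{equation}\label{eq:up}
\Phi(\sigma',\alpha)\le R+\alpha\Lambda-\sqrt n(\tau-\tau')+2\tau\big(\sqrt L+\sqrt{d/D}\big).
\end{equation}

\noindent{\it (Step 2: lower bound on the value.)}
We claim that w.h.p.
\begin{equation}\label{eq:low}
\Phi(\sigma,\alpha')\ge R+\alpha'\Lambda-\frac\Delta{\sqrt s},\qquad
\Delta=\begin{cases}C(\sqrt{nL}+d\sqrt L)&\text{if }\alpha'=\sqrt D,\\ C\sqrt{ndL}&\text{if }\alpha'=\alpha.\end{cases}
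\end{equation}
In both cases $\Delta=o(n)$. Apply \eqref{eq:gordon} with $\xi=(\sigma,\beta-b)$, for $b$ in balls of growing radius. It suffices to bound
$\|\xi\|\|g\|+h^\top\xi+\alpha'\sum_j\|b_j\|$
from below. Define a vector $\nu$ by
\[
\nu_0=\sqrt{\sigma^2s-\Delta},\qquad \nu_j=\alpha'\big(\sin\varphi_j,\ \cos\varphi_j\,h_j'/\|h_j'\|\big).
\]
If $\|\nu-h\|\le\|g\|$, the expression is at least
\[
\nu^\top\xi+\alpha'\sum_j\|b_j\|\ge\sigma\nu_0+\alpha'\sum_ja_j\sin\varphi_j>R+\alpha'\Lambda-\Delta/\sqrt s .
\]

It remains to check $\|\nu-h\|\le\|g\|$. Let $\bar h=\E\|h_j'\|\in[\sqrt D-1,\sqrt D]$. Then $\|\nu-h\|=\|v+e\|$, where
$v=(\nu_0,\ \alpha'\sin\varphi_j,\ \alpha'\cos\varphi_j-\bar h)\in\R^{2d+1}$
is deterministic and $e$ has independent centered entries of variance at most one. For $\alpha'=\sqrt D$ we have $\|v\|^2\le n-\Delta+d$. Replacing $\sqrt D$ by $\alpha$ moves $v$ by $O(\sqrt{dL})$. By the inequalities of Chebyshev and Markov, w.h.p.
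\[
\|v+e\|^2\le\|v\|^2+(\|v\|+d)\sqrt L,\qquad \|g\|^2\ge n-\sqrt{nL}.
\]
A large constant $C$ now gives \eqref{eq:low}.

\smallskip\noindent{\it (Step 3: the residual is nonzero.)}
If a restricted minimizer had $r=0$, then $\Phi(\sigma,\alpha)\ge(\alpha/\sqrt D)\Phi(\sigma,\sqrt D)$. Insert \eqref{eq:up} with $\sigma'=\sigma$, and \eqref{eq:low}. The terms $\alpha\Lambda$ cancel, leaving
\[
(\alpha/\sqrt D-1)R\sqrt s\le C\big(\sqrt{nL}+d\sqrt L+\sqrt{nd/D}\big).
\]
The left side is at least $n\sqrt{L/D}/3$. By \eqref{eq:scales}, the right side is of smaller order. So w.h.p.\ every restricted minimizer has $r\ne0$, and the dual solution $w$ is a unique unit vector.

\smallskip\noindent{\it (Step 4: the correlation with the noise.)}
Fix a small $\eta>0$ with $(1-2\eta)^2(1+\eps)\ge1+\eps/2$, and let $\sigma'=(1-\eta)\sigma$. By \eqref{eq:kkt}, $\Phi(\sigma,\alpha)=\langle y,w\rangle$ and $\Phi(\sigma',\alpha)\ge\langle y-\eta\sigma z_0,w\rangle$. Therefore \eqref{eq:up} and \eqref{eq:low} give
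\[
\eta\sigma\zeta_0\ge\sqrt n(\tau-\tau')-o(n/\sqrt s)\ge\tfrac12\sqrt s(\sigma^2-\sigma'^2)-o(\sigma^2\sqrt s).
\]
Hence $\zeta_0\ge(1-\eta)\sigma\sqrt s$ w.h.p.

\smallskip\noindent{\it (Step 5: no active kernel is missed.)}
Let $w^{(k)}$ be the normalized minimum-norm dual solution of the problem restricted to $I_0\setminus\{k\}$, or a fixed unit vector if that solution is zero. It is independent of $(\tilde z_k,X_k')$. Apply \eqref{eq:quad} with $x_k=(\sqrt{\log k}+\eps\sqrt L/4)^2$, noting that $\sum_ke^{-x_k}\le M^{-\eps^2/16}(1+L)\to0$. W.h.p., for all $k$,
\[
|\langle\tilde z_k,w^{(k)}\rangle|\le2\sqrt L,\qquad
\|X_k'^\top w^{(k)}\|^2\ge D-2\sqrt{Dx_k}-O(L).
\]
Suppose a restricted minimizer has $b_k=0$. It also solves the problem without $k$, so $w^{(k)}=w$. Both $a_k\sqrt s$ and $\sigma\sqrt s$ are of larger order than $\sqrt L$. Thus \eqref{eq:swap} and Step 4 give $\zeta_k\ge(1-2\eta)a_k\sqrt s$, and
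\begin{align*}
u_k(w)^2=\zeta_k^2+\omega_k^2
&\ge(2+\eps)\sqrt D(\sqrt L+\sqrt{\log k})+D-2\sqrt{Dx_k}-O(L)\\
&\ge D+(2+\eps/2)\sqrt{DL}-O(L)>\alpha^2.
\end{align*}
This contradicts \eqref{eq:kkt}.

\smallskip\noindent{\it (Step 6: no inactive kernel is selected.)}
The vector $w$ is independent of the inactive blocks, so $u_m(w)^2\sim\chi^2_D$ for $m\in J_0$. By \eqref{eq:quad}, all these scores are below $\alpha^2$ except with probability $Me^{-(\sqrt L+1)^2}\to0$. Then $w$ is a dual solution of the full problem, and every full minimizer is a restricted one.
\end{proof}

The converse rests on a bound that holds simultaneously at all stationary points. Put $n_1=N_1(s_1)$. As in \eqref{eq:scales}, $n_1\ge d\sqrt{DL}$ and $n_1=O(\sigma^2s_1)$.

\begin{Lemma}\label{lem:stationary}
Let $n\le n_1$. W.h.p.\ the following holds uniformly. Let $b$ be supported in $I_0$, with residual $r$, and let $w$ be a unit vector with $r=\|r\|w$. Suppose that, whenever $b_j\neq0$, $b_j$ is a positive multiple of $X_j^\top w$ and $\|X_j^\top w\|\ge\sqrt D$. Then $s=n/(\sigma^2+\|b-\beta\|^2)$ satisfies
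\[
\zeta_0=\sigma\sqrt s+o(\sqrt{n_1}),\qquad N_1(s)\le n+o(n_1).
\]
\end{Lemma}
\begin{proof}
Let $v$ be $V(w)$ with its last $d$ entries replaced by their positive parts. Let $q=(\sigma,p,t)$, where $p_j=a_j-b_j^0$ and $t_j=\|b_j'\|$. Thus $s\|q\|^2=n$. We first show that $v$ and $q$ nearly attain equality in the Cauchy--Schwarz inequality.

For each $T\subseteq I_0$ take a $(1/L)$-net of the unit vectors of $\R^{d+1}\times\R_+^T$. There are at most $2^d(3L)^{2d+1}$ points in all. Apply Lemma~\ref{lem:gordon} to each with $x=Cd\log L$. For $T=\{j:\omega_j<\sqrt D\}$, some net point $q'$ has $\langle V(w),q'\rangle\ge(1-1/L)\|v\|$. Hence
\begin{equation}\label{eq:U}
\|v\|\le\sqrt n+o(\sqrt{n_1})\quad\text{for all unit }w.
\end{equation}
Next apply \eqref{eq:gordon} to $\min_{\|\xi\|=1}[\|G\xi\|+\sqrt D\sum_j\|\xi_j'\|]$. The comparison value is at least
\[
\|g\|-\Big(\|h^0\|^2+\sum_j(\|h_j'\|-\sqrt D)_+^2\Big)^{1/2}=\sqrt n-O_p(\sqrt d).
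\]
The hypotheses give $\|r\|=\sigma\zeta_0+\sum_j(p_j\zeta_j-t_j\omega_j)$. Therefore
\[
\langle v,q\rangle\ge\|r\|+\sqrt D\sum_jt_j\ge\big(\sqrt n-o(\sqrt{n_1})\big)\|q\|.
\]
With \eqref{eq:U}, this shows that $e=v-\sqrt s\,q$ has norm $o(\sqrt{n_1})$. The first claim follows.

Let $v_j,q_j,e_j\in\R^2$ be the entries belonging to kernel $j$. Put $A=a_j\sqrt s$ and $g_j^2=2D(1-(1+A^2/D)^{-1/2})$, so that $g_j\le\min\{A,\sqrt{2D}\}$. We claim
\begin{equation}\label{eq:plane}
\sqrt s\,\|q_j\|\ge g_j-2\|e_j\|.
\end{equation}
This is clear if $b_j=0$. Otherwise $\sqrt s(b_j^0,t_j)=\theta W$, where $W=(\zeta_j,\omega_j)$, $\theta>0$ and $\|W\|\ge\sqrt D$.

Suppose first that $\omega_j\ge\sqrt D$, so that $\theta\omega_j\le\|e_j\|$. If $|\zeta_j|\ge\sqrt{2D}$, then $\|v_j\|\ge g_j$. If not, then $\sqrt s\,p_j=A-\theta\zeta_j\ge A-\sqrt2\|e_j\|$. Both cases give \eqref{eq:plane}.

Suppose next that $\omega_j<\sqrt D$. Put $Y=(A,\sqrt D)$ and $Y_0=(0,\sqrt D)$. Then $\|(1+\theta)W-Y\|=\|e_j\|$ and $\|v_j\|=\|W-Y_0\|$. The projection $\Pi$ onto the disk of radius $\sqrt D$ is a contraction, fixes $Y_0$, and satisfies $\Pi W=\Pi((1+\theta)W)$. Hence
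\[
\|v_j\|\ge\|\Pi Y-Y_0\|-\|e_j\|=g_j-\|e_j\|,
\]
which again gives \eqref{eq:plane}.

Since $N_1(s)=\sigma^2s+\sum_jg_j^2$, the triangle inequality and \eqref{eq:plane} give $\sqrt{N_1(s)}\le\sqrt n+2\|e\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Consider the event that such a minimizer exists. Its normalized residual is the unique dual solution of the problem restricted to $I_0$, which is independent of the inactive blocks. Since $1\ll L\ll D$, the moderate deviation principle gives
\[
P\big(\chi_D^2>D+2(1-\eps/4)\sqrt{DL}\big)=M^{-(1-\eps/4)^2+o(1)}.
\]
There are at least $M/2$ inactive blocks. So, outside an event of vanishing probability, \eqref{eq:kkt} forces
\begin{equation}\label{eq:alphalarge}
\alpha^2\ge D+2(1-\eps/4)\sqrt{DL}.
\end{equation}

Take a minimizer $b$ and the minimum-norm dual solution $w'$ of the problem restricted to $I_0\setminus\{1\}$. If $u_1(w')<\alpha$, then $w'$ is also a dual solution on $I_0$, and kernel $1$ is never selected. Hence $w=w'/\|w'\|$ has $u_1(w)\ge\alpha$.

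Lemma~\ref{lem:stationary} applies to $(b,w)$. Concavity of $N_1$ gives $s\le(1-\eps/2)s_1$. The vector $w$ is independent of $(\tilde z_1,X_1')$. Thus $\omega_1^2=D+O_p(\sqrt D)$, and by \eqref{eq:swap}, w.h.p.
\[
\zeta_1^2\le(1-\eps/3)s_1a_1^2=2(1-\eps/3)\sqrt{DL}.
\]
By \eqref{eq:alphalarge}, $u_1(w)^2=\zeta_1^2+\omega_1^2<\alpha^2$ w.h.p., a contradiction.
\end{proof}

\section{Proofs of the Information-Theoretic Bounds}

The following lemma uses the truncated second moment method \citep{Ingster}.

\begin{Lemma}\label{lem:mix}
Let $N\to\infty$, fix $\eta\in(0,1)$, and let $\Delta_1,\dots,\Delta_N$ be symmetric with $\|\Delta_i\|_F\le2(1-\eta)\sqrt{\log N}$. Suppose that $\|\Delta_i\|_{\op}$, $\tr(\Delta_i\Delta_l)$ and $\|\Delta_i\Delta_l\|_F$ tend to zero uniformly over $i\ne l$. Then the total variation distance between $N^{-1}\sum_i\calN(0,\Id+\Delta_i)$ and $\calN(0,\Id)$ tends to zero.
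\end{Lemma}
\begin{proof}
Let $Z_i$ be the $i$-th likelihood ratio. Under the $i$-th alternative, $\log Z_i$ has mean $(\frac14+o(1))\|\Delta_i\|_F^2$ and variance $\frac12\|\Delta_i\|_F^2$. Thus $Z_i\le N^{1-\eta}$ w.h.p. Consequently
$\bar Z=N^{-1}\sum_iZ_i1\{Z_i\le N^{1-\eta}\}$
has null mean $1-o(1)$. For $i\ne l$, the null mean of $Z_iZ_l$ is $\det(\Id-\Delta_i\Delta_l)^{-1/2}=1+o(1)$. Hence $\E\bar Z^2\le N^{-\eta}+1+o(1)$, and $\bar Z\to1$ in $L_2$. The untruncated average dominates $\bar Z$ and has mean one, so it tends to one in $L_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower} and of Theorem \ref{th:sharp}, part 2]
\noindent{\it (Step 1: a common reduction.)}
In both models, given the design and the indices, $y$ is centered Gaussian with covariance of the form
$\Sigma=c\Id+\sum_jB_{(j)}H_{m_j}$.
For some $k$ we have $B_{(k)}\le2(1-\eps)(\sqrt L+\sqrt{\log k})$.

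Let $\Sigma'$ be $\Sigma$, or $\Sigma$ with one summand deleted, and put $\bar H_m=\Sigma'^{-1/2}H_m\Sigma'^{-1/2}$. Steps 2 and 3 identify $H_m$ and show that, w.h.p.\ and uniformly in $\Sigma'$ and $m\ne l$,
\begin{equation}\label{eq:white}
\|\bar H_m\|_F\le1+o(1),\qquad
\|\bar H_m\|_{\op}^2+|\tr(\bar H_m\bar H_l)|+\|\bar H_m\bar H_l\|_F=o(1/L).
\end{equation}

If $\log k\le\eps^2L/4$, replace $k$ by $1$ and $\eps$ by $\eps/2$. So we may assume that $k=1$ or $k\to\infty$. Let $u=\sqrt L/(\sqrt L+\sqrt{\log k})$. For $j\le k$, let $Q_j$ be $P_0$ with $B_{(j)}$ replaced by $uB_{(j)}$. We apply Lemma~\ref{lem:mix} twice.
\begin{itemize}
\item Given all indices, $k^{-1}\sum_{j\le k}Q_j$ is $o(1)$-close to $P_0$, because $(1-u)B_{(j)}\le2(1-\eps)\sqrt{\log k}$. For $k=1$ the two laws are equal.
\item Given all indices except $m_j$, $Q_j$ is $o(1)$-close to $P_j$. Indeed $m_j$ is uniform on at least $M/2$ values, and $uB_{(j)}\le2(1-\eps)\sqrt L$.
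\end{itemize}
Put $I=\{m_1,\dots,m_d\}$. The events $\tilde I=I$ and $\tilde I=I\setminus\{m_j\}$ are disjoint. Comparing their probabilities under $Q_j$ gives
\[
P_0(\tilde I=I)+\frac1k\sum_{j\le k}P_j(\tilde I=I\setminus\{m_j\})\le1+o(1),
\]
which proves the assertion.

\smallskip\noindent{\it (Step 2: general kernels.)}
Here $c=1$ and $H_m=A_m$, so $\|\Sigma'-\Id\|_{\op}\le\varrho S$. It follows that $\|\bar H_m\|_F=1+O(\varrho S)$ and $\tr(\bar H_m\bar H_l)=\Gamma_{ml}+O(\varrho S)$. Also $\|\bar H_m\|_{\op}$ and $\|\bar H_m\bar H_l\|_F$ are $O(\varrho)$. Since $S\ge L$, \eqref{eq:white} holds.

\smallskip\noindent{\it (Step 3: Gaussian features.)}
A selector can discard samples, so we may take $\eps$ small and $n=\lfloor(1-\eps)N_0(s_*)\rfloor$. Define $s$ by $N_0(s)=n$. Concavity gives $s\le(1-\eps)s_*$. The inequality $\sigma^2(s_*-s)\le N_0(s_*)-n$ and (A3) give $\sigma^2s\asymp n$. Take
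\[
c=\sigma^2,\qquad B_{(j)}=sa_j^2/\sqrt D,\qquad H_m=X_mX_m^\top/(s\sqrt D),
\]
and let $k$ attain the maximum in \eqref{eq:sstar}.

We first show that $T=\tr\Sigma^{-1}$ is close to $s$. Write $\Sigma=\sigma^2\Id+\sum_i\theta_iv_iv_i^\top$, summing over the active columns $v_i$. Put $\phi_i(t)=\theta_it/(1+\theta_it)$ and $T_i=v_i^\top(\Sigma-\theta_iv_iv_i^\top)^{-1}v_i$. The Sherman--Morrison formula and the definition of $s$ give
\[
\sigma^2T+\sum_i\phi_i(T_i)=n=\sigma^2s+\sum_i\phi_i(s).
\]
Each $\phi_i$ is increasing and concave with $\phi_i(0)=0$. Treating $T\ge s$ and $T<s$ separately, we obtain
\[
\sigma^2|T-s|\le\sum_i\phi_i(s)|T_i-T|/s .
\]
Since $\E|T_i-T|\le(\sqrt{2n}+1)/\sigma^2$, we conclude that $T/s\to1$ in probability.

Fix $\Sigma'$ and $m\ne l$, and put $Y=(X_m,X_l)$. Write $\Sigma'=\Sigma''+Y\Theta Y^\top$, where $\Theta\succeq0$ is diagonal and $\Sigma''$ is independent of $Y$. The difference $\Sigma-\Sigma''$ has rank at most $3D$, so $T''=\tr\Sigma''^{-1}=T+O(D/\sigma^2)$. By \eqref{eq:quad} and a net of the unit sphere of $\R^{2D}$,
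\[
\|Y^\top\Sigma''^{-1}Y-T''\Id\|_{\op}\le C\sqrt{nD}/\sigma^2
\]
except with probability $e^{-D}$. As $L=o(D)$, this holds for all choices at once w.h.p., and the bound is $\delta T''$ with $\delta=O(\sqrt{D/n})$.

Now $Y^\top\Sigma'^{-1}Y=((Y^\top\Sigma''^{-1}Y)^{-1}+\Theta)^{-1}$. This lies between $1-\delta$ and $1+\delta$ times the diagonal matrix $(\Id/T''+\Theta)^{-1}\preceq T''\Id$. Therefore
\[
\|X_m^\top\Sigma'^{-1}X_m\|_{\op}\le(1+o(1))s,\qquad \|X_m^\top\Sigma'^{-1}X_l\|_{\op}=O(\delta s).
\]
So $\bar H_m\succeq0$ has rank at most $D$ and norm at most $(1+o(1))/\sqrt D$. Also $\tr(\bar H_m\bar H_l)=O(D/n)$ and $\|\bar H_m\bar H_l\|_F=O(n^{-1/2})$. By (A2), \eqref{eq:white} holds.
\end{proof}

\section{Proofs of Theorem \ref{th:irrep} and of Theorem \ref{th:sharp}, Part 1}

By scale equivariance we may assume $y\sim\calN(0,\Sigma)$ with $\Sigma=\Id+\sum_jB_jA_j$. In both theorems, eventually $d\le S$, $\gamma\le1$, and the eigenvalues of $\Gamma_{I_0I_0}$ are bounded away from zero.

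For $b\in\R_+^M$ supported in $I_0$, define
\begin{gather*}
t_m=\frac{b_m}{2h_m},\qquad w=\Big(\Id+\frac12\sum_jb_jA_j\Big)^{-1}y,\qquad f_m=t_mk_m^w,\\
F_m(b)=\frac{2n}{h_m}\Big(u_m(w/\|w\|)-\mu_m\|f_m\|_{\calH_m}-1\Big).
\end{gather*}
The residual of $f$ is $(1-\sum_mt_m)w$. If $\sum_mt_m<1$, then \eqref{eq:kkt} reads
\begin{equation}\label{eq:kktF}
F_m(b)=\ell\ \text{ if }b_m>0,\qquad F_m(b)\le\ell\ \text{ if }b_m=0.
\end{equation}
Put $\xi_m=y^\top A_my-(\Gamma B)_m$. Since $\tr A_m=0$, this variable is centered. By \eqref{eq:quad} and (A5),
\begin{equation}\label{eq:xi}
P\big(|\xi_m|>2\sqrt x+o(1)\big)\le2e^{-x}\qquad\text{uniformly for }x=O(L).
\end{equation}

\begin{Lemma}\label{lem:expand}
W.h.p., uniformly in $m$ and in $\|b\|_1\le2S$,
\[
F_m(b)=\xi_m+(\Gamma(B-b))_m-\gamma b_m+O(\varrho S^2),
\]
and the vectors $w$ and $K_jw$, $j\in I_0$, are linearly independent.
\end{Lemma}
\begin{proof}
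We have $\varrho\ge n^{-1/2}$. Also $h_m\le2n\varrho$, because $K_m-\Id$ has trace norm at most $2n$. By \eqref{eq:quad}, w.h.p.\ for all $m,l$,
\[
|\xi_m|\le3\sqrt L,\qquad y^\top A_mA_ly=\Gamma_{ml}+O(\varrho S),\qquad \|y\|=\sqrt n+O(\sqrt L).
\]
In particular $\|A_my\|\le2$. The matrix $E=\frac12\sum_jb_jA_j$ thus satisfies $\|E\|_{\op}\le\varrho S$ and $\|Ey\|\le2S$. Hence $\|w-y\|=O(S)$ and $\|w-y+Ey\|=O(\varrho S^2)$. It follows that
\[
w^\top A_mw=y^\top A_my-2y^\top A_mEy+O(\varrho S^2)=\xi_m+(\Gamma(B-b))_m+O(\varrho S^2).
\]
This quantity is $O(S)$. Both $\|w\|/\sqrt n$ and $\|w\|/\|y\|$ equal $1+O(\varrho S)$. Writing $u_m=u_m(w/\|w\|)$, we have
\[
u_m^2=1+\frac{h_m\,w^\top A_mw}{\|w\|^2},\qquad
\frac{2n}{h_m}\mu_m\|f_m\|_{\calH_m}=\gamma b_mu_m\frac{\|w\|}{\|y\|}.
\]
Expanding the square root gives the first claim.

The Gram matrix of $w/\|w\|$ and the vectors $A_jw$ differs from $\mathrm{diag}(1,\Gamma_{I_0I_0})$ by $O(\varrho S)$ in each entry. Since $d\varrho S\to0$, it is invertible. This gives the second claim.
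\end{proof}

Suppose that $b$ is positive on $I_0$, that $\sum_mt_m<1$, and that \eqref{eq:kktF} holds with strict inequalities on $J_0$. Then $f$ is the unique minimizer. Indeed, by \eqref{eq:kkt}, every minimizer is determined by a representation $y=t_0'w+\sum_{j\in I_0}t_j'K_jw$, and Lemma~\ref{lem:expand} makes this representation unique.

\begin{proof}[Proof of Theorem \ref{th:irrep}]
Consider the box $\|b-B\|_\infty\le C\ell$, with $b$ supported in $I_0$. There $b_j=(1+o(1))B_j$, so $t_j=(\frac12+o(1))\pi_j$ and $\sum_jt_j<1$. Lemma~\ref{lem:expand} gives
\[
F(b)=\Gamma(B-b)-\gamma B+e(b),
\]
where $e$ is continuous and $\|e(b)\|_\infty=o(\ell)$ uniformly. For large $C$, the map
\[
b_{I_0}\mapsto B_{I_0}-\Gamma_{I_0I_0}^{-1}\big(\ell\mathbf 1+\gamma B_{I_0}-e_{I_0}(b)\big)
\]
sends the box into itself. By Brouwer's theorem it has a fixed point. At that point $F_j=\ell$ on $I_0$, so $f$ solves the restricted problem. Moreover $\max_{m\in J_0}F_m=\ell(\kappa+o(1))$.

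If $\limsup\kappa<1$, then $f$ is the unique minimizer of \eqref{eq:mkl}, and $\hat t=t$. If $\liminf\kappa>1$, then $f$ violates \eqref{eq:kktF}. The restricted minimum then exceeds the full minimum, so no minimizer is supported in $I_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}, part 1]
Lemma~\ref{lem:expand} now reads $F_m(b)=B_m+\xi_m-b_m+o(1)$. Apply \eqref{eq:xi} to all kernels with $x=(\sqrt L+\frac12)^2$. Apply it also to the $k$-th weakest active kernel with $x=(\sqrt{\log k}+\eps\sqrt L/2)^2$. W.h.p.\ we obtain $\max_m|\xi_m|\le\ell-1+o(1)$, and the numbers $b_j^\circ=B_j+\xi_j-\ell$ satisfy
\[
\eps\sqrt L-3\le b_j^\circ\le B_j-1+o(1)\qquad(j\in I_0).
\]
The map $b_j\mapsto b_j+F_j(b)-\ell$ sends the box $\max_{j\in I_0}|b_j-b_j^\circ|\le\frac12$ into itself. At a fixed point $0<b_j\le B_j$, so $\sum_jt_j\le\frac12$. There $F_j=\ell$ on $I_0$ and $F_m<\ell$ on $J_0$. Hence $f$ is the unique minimizer, and its support is $I_0$.
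\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bach(2008)]{Bach} F.~Bach. Consistency of the group lasso and multiple kernel learning. \emph{JMLR}, 9, 2008.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bunea et~al.(2014)]{Bunea} F.~Bunea, J.~Lederer, and Y.~She. The group square-root lasso: theoretical properties and fast algorithms. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem[Butucea and Stepanova(2017)]{Butucea} C.~Butucea and N.~Stepanova. Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Statist.}, 11, 2017.
\bibitem[Cortes et~al.(2012)]{Cortes} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Algorithms for learning kernels based on centered alignment. \emph{JMLR}, 13, 2012.
\bibitem[Donoho et~al.(2013)]{DJM} D.~Donoho, I.~Johnstone, and A.~Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
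\bibitem[Gordon(1985)]{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem[Huang et~al.(2010)]{HHW} J.~Huang, J.~Horowitz, and F.~Wei. Variable selection in nonparametric additive models. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Huang and Zhang(2010)]{HuangZhang} J.~Huang and T.~Zhang. The benefit of group sparsity. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Ingster and Suslina(2003)]{Ingster} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem[Kolar et~al.(2011)]{Kolar} M.~Kolar, J.~Lafferty, and L.~Wasserman. Union support recovery in multi-task learning. \emph{JMLR}, 12, 2011.
\bibitem[Kong and Valiant(2018)]{KongValiant} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Lanckriet et~al.(2004)]{Lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El Ghaoui, and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.
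\bibitem[Laurent and Massart(2000)]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Lounici et~al.(2011)]{Lounici} K.~Lounici, M.~Pontil, S.~van de Geer, and A.~Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Obozinski et~al.(2011)]{Obozinski} G.~Obozinski, M.~Wainwright, and M.~Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Ramesh et~al.(2021)]{Ramesh} L.~Ramesh, C.~Murthy, and H.~Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem[Stojnic(2009)]{Stojnic} M.~Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv preprint, 2009.
\bibitem[Suzuki et~al.(2011)]{STS} T.~Suzuki, R.~Tomioka, and M.~Sugiyama. Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201, 2011.
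\bibitem[Thrampoulidis et~al.(2015)]{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. In \emph{COLT}, 2015.
\bibitem[Vershynin(2010)]{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem[Wahl(2014)]{Wahl} M.~Wahl. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052, 2014.
\bibitem[Wainwright(2009)]{Wainwright} M.~Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). \emph{IEEE Trans. Inf. Theory}, 55, 2009.
\bibitem[Yamada et~al.(2014)]{Yamada} M.~Yamada, W.~Jitkrittum, L.~Sigal, E.~Xing, and M.~Sugiyama. High-dimensional feature selection by feature-wise kernelized lasso. \emph{Neural Computation}, 26, 2014.
\end{thebibliography}

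\end{document}
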